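# SimNets versus Kernel Machines: Sharp Bounds on the Cost of Weighted Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Shashua proved that the weighted $l_p$ similarity unit of SimNets cannot be written exactly as a kernel on template–weight pairs. We characterize the sets of weights for which this holds, and find that for $p<2$ it fails once zero weights are excluded. We then prove a sharp separation that applies to every feature space and allows approximation. For weights in $[1,\kappa]^d$, the least norm with which a kernel machine imitates all units to error $\epsilon<1/2$ obeys three laws: (i) as $\kappa$ grows it is $\Theta((\log\kappa)^{a/2})$, where $a$ is the $\epsilon$-approximate degree of the $d$-bit AND function; (ii) as $d$ grows with $p\le2$ it is $\Theta(d^{k/2})$, where the integer $k$ is determined by a univariate approximation problem; and (iii) as $d$ grows with $p>2$ it is $\exp\Theta(d^{1/2-1/p})$.

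## 1 Introduction

SimNets [1] replace the inner products of a convolutional network by weighted similarities to templates. With unweighted $l_p$ similarity and $p\le2$, a SimNet with one hidden layer is a kernel machine. The main theorem of [1] says that no kernel on template–weight pairs reproduces the weighted unit. It is restated in [2], and we know of no later strengthening.

Three observations lead us to revisit it. First, the theorem requires inputs to be embedded as template–weight pairs, whereas a kernel machine may use any feature map. Second, it excludes only exact equality, and its proof ends by using the zero weight vector. Third, it does not say how large the advantage of weights is.

Other work does not settle these matters. Gaussian kernel spaces of different widths are compared in [3, 4], which concern particular kernels. Containment of a function space in some reproducing kernel Hilbert space (RKHS) is characterized through factorization in [5]. Lower bounds against all feature maps are known for other hypothesis classes (cf. [6, 7]).

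In this paper we first characterize the weight sets that admit a kernel in the sense of [1], with the theorem of [1] as a special case. We then allow arbitrary feature maps and approximation, and give matching upper and lower bounds on the norm required, for every $p>0$. Several tools come from communication complexity: the factorization norm [8], block composition [9, 10, 11], and a hard distribution for comparing integers [12, 13]. The results are stated in sec. 3 and 4, and proved in the appendices.

## 2 Similarity units and their kernel cost

For an input $x\in\mathbb R^d$ and a pair $\theta=(z,u)$ of template $z\in\mathbb R^d$ and weights $u\in\mathbb R_+^d=[0,\infty)^d$, define the *unit*

$$S(x,\theta)=\exp\Big\{-\sum_{i=1}^d u_i|x_i-z_i|^p\Big\}.$$

The constant $c>0$ that multiplies the exponent in [1] is removed by rescaling $x$ and $z$.

For a real function $F(x,\theta)$, the *factorization norm* is

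$$\gamma(F)=\inf\Big\{\sup_x\|\Phi(x)\|\cdot\sup_\theta\|\Psi(\theta)\| \;:\; F(x,\theta)=\langle\Phi(x),\Psi(\theta)\rangle\Big\},$$

where $\Phi,\Psi$ are arbitrary maps into an arbitrary Hilbert space. The *kernel cost* of weighted similarity is

$$\Gamma_\epsilon(p,d,\kappa)=\inf\big\{\gamma(F):\ |F-S|\le\epsilon\ \text{ for all } x,z\in\mathbb R^d,\ u\in[1,\kappa]^d\big\}.$$

Thus we choose the best kernel bounded by $1$, and ask for the radius of an RKHS ball that approximates every unit. Up to a monotone activation, an output of a one-hidden-layer SimNet with positive MEX parameter is a convex combination of units. Since balls are convex, $\Gamma_\epsilon$ is also the cost of approximating all these combinations, at any network width.

We use three standard facts.

- **Algebra.** $\gamma$ is a norm and $\gamma(FG)\le\gamma(F)\gamma(G)$, by direct sums and tensor products. Also $\gamma(F)\ge\sup|F|$, with equality if $F$ depends on $\theta$ alone. Substituting in each argument separately does not increase $\gamma$.

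- **Fourier features.** Let a random vector $\omega$ and real random variables $r_u$ live on one probability space. For real $F$,
$$F(x,(z,u))=\mathbb E\big[r_u\,e^{\mathrm i\omega^\top(x-z)}\big]\quad\Longrightarrow\quad\gamma(F)\le\sup_u\|r_u\|_2.\tag{1}$$
To see this, take $\Phi=e^{\mathrm i\omega^\top x}$ and $\Psi=r_ue^{\mathrm i\omega^\top z}$ in $L^2$, viewed as a real Hilbert space.

- **Spectra.** For $u>0$ write $e^{-u|y|^p}=\int e^{\mathrm i\omega y}f_u(\omega)\,d\omega$. Then $f_u(\omega)=u^{-1/p}f_1(u^{-1/p}\omega)$. As $|\omega|\to\infty$, $|\omega|^{1+p}f_1(\omega)$ has a finite limit, which is positive if $p<2$ [19]. Hence
$$|f_1(\omega)|\le C_p(1+|\omega|)^{-1-p}.\tag{2}$$
If $p\le2$, then $e^{-u|y|^p}=\mathbb E\,e^{-Vy^2/2}$ for some random variable $V>0$ [20]. In particular $f_u>0$.

## 3 Weighted similarity against kernel machines

### 3.1 Exact representation: which weights admit a kernel

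Say that $W\subset\mathbb R_+^d$ *admits a kernel* if there are maps $Z:\mathbb R^d\to\mathbb R^d$ and $U:\mathbb R^d\to W$, and a positive semi-definite kernel $K$ on $\mathbb R^d\times W$, such that

$$K\big([Z(x),U(x)],[z,u]\big)=S(x,(z,u))\qquad(x,z\in\mathbb R^d,\ u\in W).$$

The theorem of [1] says that $\mathbb R_+^d$ does not admit a kernel. The general answer is as follows (proof in app. A).

**Theorem 1.** *Let $W\subset\mathbb R_+^d$ contain a non-zero vector. Then $W$ admits a kernel if and only if all its vectors have the same support $I$, and one of the following holds:*

- *$p<2$;*
- *$p=2$, and some $v\in W$ satisfies $u_i<2v_i$ for all $u\in W$ and $i\in I$.*

In particular, weighted $l_1$ similarity with arbitrary positive weights does admit a kernel.

If the input feature map is unrestricted, exact representation is always possible. For $d=1$, draw $\omega$ with density $q\propto(1+|\omega|)^{-1-p}$. By eqn. 2, $r_u=f_u/q$ is square integrable for each $u>0$. One extra constant feature handles $u=0$, and tensor products handle $d>1$. A separation from all kernel machines must therefore take the norm into account.

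### 3.2 Approximate representation: a growing range of weights

Let $a(d,\epsilon)$ be the least degree of a polynomial that is within $\epsilon$ of $b_1b_2\cdots b_d$ on $\{0,1\}^d$. This is the approximate degree of AND. It governs the cost in fixed dimension (proof in app. B).

**Theorem 2.** *Fix $p>0$, $d\ge1$ and $0\le\epsilon<1/2$. As $\kappa\to\infty$,*

$$\Gamma_\epsilon(p,d,\kappa)=\Theta\big((\log\kappa)^{a(d,\epsilon)/2}\big).$$

We always have $a\ge1$. So even in one dimension, and even with positive weights, no pair of bounded feature maps approximates all units to an error below $1/2$. The constant function $1/2$ attains error $1/2$, so this threshold is optimal.

For $\epsilon<2^{-d}$ we have $a=d$, because the top Fourier coefficient of AND has modulus $2^{-d}$. For $\epsilon=1/3$ we have $a=\Theta(\sqrt d)$ [18].

### 3.3 Approximate representation: a growing dimension

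We now keep the weights within a fixed ratio $\kappa>1$. Define

$$E_j(t)=\min_{\deg P\le j}\ \max_{1\le w\le\kappa}|e^{-tw}-P(w)|,\qquad \epsilon_j=\sup_{t>0}E_j(t),$$

and let $k(\kappa,\epsilon)$ be the least $j\ge0$ with $\epsilon_j\le\epsilon$. This univariate problem gives the exact exponent of the cost, including at the thresholds $\epsilon=\epsilon_j$ (proof in app. C).

**Theorem 3.** *Fix $0<p\le2$, $\kappa>1$ and $0<\epsilon<1/2$. As $d\to\infty$,*

$$\Gamma_\epsilon(p,d,\kappa)=\Theta\big(d^{\,k(\kappa,\epsilon)/2}\big).$$

*The exponent satisfies $k=\Theta(\sqrt\kappa\log(1/\epsilon))$, with absolute constants, for $\kappa\ge2$ and $\epsilon\le1/24$. For fixed $\kappa>1$ and $\epsilon\to0$,*

$$k\sim\log(1/\epsilon)\Big/\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

For example, $\kappa=2$ gives $\epsilon_0=\sup_t(e^{-t}-e^{-2t})/2=1/8$. With weights in $[1,2]$, the cost is bounded in $d$ when $\epsilon\ge1/8$, and is $\Omega(\sqrt d)$ for every smaller error. Without weights, the cost is at most $1$ in every dimension, even for $\epsilon=0$.

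## 4 Other similarity orders – $p>2$

For $p>2$ the unweighted unit is not a kernel. This alone does not rule out a cheap approximation in another feature space. The next theorem does rule it out, and gives the correct rate (proof in app. D).

**Theorem 4.** *Fix $p>2$, $\kappa\ge1$ and $0<\epsilon<1/2$. As $d\to\infty$,*

$$\log\Gamma_\epsilon(p,d,\kappa)=\Theta\big(d^{1/2-1/p}\big).$$

The closest results we know are in communication complexity. For set disjointness, the logarithm of the approximate factorization norm is $\Theta(\sqrt d)$ [14, 15, 8], which is the formal limit $p\to\infty$ of thm. 4. Estimating $l_p$ distances requires $\Omega(d^{1-2/p})$ bits of randomized communication [16], but such a bound does not transfer to the factorization norm. Our lower bound follows [14] in reducing to a univariate polynomial. Our upper bound uses the Fejér kernel in the way that quantum amplitude estimation does [17].

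## 5 Discussion

The results support the view of [1] that weights take SimNets beyond kernel machines, and they locate the advantage in the norm. Some feature space always contains the weighted units. The norm needed to approximate them is polylogarithmic in the range of weights. In the dimension, it is polynomial for $p\le2$ and stretched exponential for $p>2$. All three lower bounds use only inputs and templates in $[-1,1]^d$.

Two limitations remain. Our constants depend on the parameters held fixed, so we do not determine the cost when $d$ and $\kappa$ grow together. Also, like the theorem of [1], our results concern the values of the units rather than the decision rule alone.

## A Proof of theorem 1

We begin by showing that the map $U$ must be constant. Write $K_v(x,x')=S(x,(x',v))$.

**Lemma 1.** *$W$ admits a kernel if and only if, for some $v\in W$, $K_v$ is a kernel and its RKHS $\mathcal H_v$ contains $S(\cdot,(z,u))$ for all $z\in\mathbb R^d$ and $u\in W$.*

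*Proof.* Given such a $v$, take $Z(x)=x$, $U\equiv v$, and the kernel with feature map $(z,u)\mapsto S(\cdot,(z,u))\in\mathcal H_v$.

Conversely, let $\psi$ be a feature map of $K$ and put $\Phi(x)=\psi(Z(x),U(x))$. The first step is from [1]. We have $\|\Phi(x)\|\le1$ for all $x$, and $\langle\Phi(Z(x)),\Phi(x)\rangle=1$, so $\Phi(Z(x))=\Phi(x)$. Pairing with $\psi(x,u)$ shows that $Z(x)_i=x_i$ whenever $u_i>0$ for some $u\in W$. Therefore

$$\langle\Phi(x'),\Phi(x)\rangle=e^{-D(x,x')},\qquad D(x,x')=\sum_iU(x)_i|x_i-x_i'|^p,$$

and $D$ is symmetric. Taking $x'=x+te_i$ shows that $U(x)_i$ does not depend on $x_i$. When $x_i=x_i'=0$, it follows that

$$D(x,x'+e_i)-D(x,x')+D(x+e_i,x')-D(x+e_i,x'+e_i)=2U(x)_i.$$

The left side is symmetric in $x,x'$, so $U(x)_i=U(x')_i$. Hence $U$ is a constant $v\in W$, and $\Phi$ is a feature map of $K_v$. Every function $\langle\Phi(\cdot),\psi(z,u)\rangle$ then belongs to $\mathcal H_v$. ∎

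*Proof of theorem 1.* Let $v$ be as in lemma 1, with support $I$. Each member of $\mathcal H_v$ is a uniform limit of finite combinations of functions $K_v(\cdot,x')$. It thus depends only on the coordinates in $I$, and tends to zero when any one of them tends to infinity. So every $u\in W$ has support $I$, and $I\ne\emptyset$.

For $i\in I$, a feature map of $K_v$ satisfies

$$\|\Phi(x+te_i)-\Phi(x)\|^2=2-2e^{-v_i|t|^p}\le2v_i|t|^p.$$

If $p>2$, subdividing a segment into ever smaller pieces gives $\Phi(x+e_i)=\Phi(x)$, a contradiction. Thus $p\le2$.

It remains to decide membership in $\mathcal H_v$ when $p\le2$ and the supports agree. Regard all functions as functions of the coordinates in $I$. The space $\mathcal H_v$ consists of the continuous $L^2$ functions $F$ with $\int|\hat F|^2/\prod_{i\in I}f_{v_i}<\infty$ [21, thm. 10.12]. So $S(\cdot,(z,u))\in\mathcal H_v$ exactly when $\int f_{u_i}^2/f_{v_i}<\infty$ for every $i\in I$.

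For $p<2$ both densities are bounded above and below by positive multiples of $(1+|\omega|)^{-1-p}$, so the integral converges. For $p=2$ the integrand is a multiple of $\exp\{-\omega^2(\frac1{2u_i}-\frac1{4v_i})\}$, which is integrable exactly when $u_i<2v_i$. ∎

## B Proof of theorem 2

The following definition and lemma restate the composition method of [9, 10, 11] in the form we need.

**Definition 1.** A random triple $(X,Y,\beta)$ with finitely many values is a *$\lambda$-hidden bit* if $\beta$ is uniform on $\{\pm1\}$ and, for all real functions $f,g$,

$$|\mathbb E[\beta f(X)g(Y)]|\le\lambda\|f(X)\|_2\|g(Y)\|_2.$$

**Lemma 2.** *Take $m$ independent copies of a $\lambda$-hidden bit, with $\lambda\le1$. Let $F$ have the two arguments $(X_1,\dots,X_m)$ and $(Y_1,\dots,Y_m)$. For each $k\ge1$, the function $G(b)=\mathbb E[F\mid(\beta_1,\dots,\beta_m)=b]$ is uniformly within $2^m\lambda^k\gamma(F)$ of a polynomial of degree less than $k$.*

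*Proof.* The Fourier coefficient of $G$ at $J\subset\{1,\dots,m\}$ is $\mathbb E[F\prod_{j\in J}\beta_j]$. The bilinear form $(f,g)\mapsto\mathbb E[fg\prod_{j\in J}\beta_j]$ on $L^2\times L^2$ is a tensor product of $|J|$ forms of norm at most $\lambda$ and $m-|J|$ forms of norm at most $1$. Its norm is thus at most $\lambda^{|J|}$. Apply this to each coordinate of a factorization of $F$, and sum using Cauchy–Schwarz. The coefficient is then at most $\lambda^{|J|}\gamma(F)$ in modulus. Now discard the coefficients with $|J|\ge k$. ∎

Our hidden bit is a version of the distribution in [12, 13].

**Lemma 3.** *Let $\sigma\in\{\pm1\}^L$ and $l\in\{1,\dots,L\}$ be uniform and independent. Then $(\sigma,(l,\sigma_{<l}),\sigma_l)$ and $(l,\sigma,\sigma_l)$ are $L^{-1/2}$-hidden bits.*

*Proof.* We have

$$\mathbb E[\sigma_lf(\sigma)g(l,\sigma_{<l})]=\mathbb E\Big[f(\sigma)\cdot\frac1L\sum_j\sigma_jg(j,\sigma_{<j})\Big].$$

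The summands are orthogonal, so the second factor has norm $L^{-1/2}\|g\|_2$. Cauchy–Schwarz gives the first claim. For the second, let $g$ depend on $l$ alone and swap the two arguments. ∎

*Proof of theorem 2.* **Lower bound.** Write $\epsilon+2\delta$ for the least error with which a polynomial of degree $a-1$ approximates AND. This minimum is attained, so $\delta>0$.

For $R\ge2$ and large $\kappa$, put $L=\lfloor\log\kappa/(p\log R)\rfloor-1$. Independently in each of the $d$ coordinates, draw $(\sigma,l)$ and set

$$x=\sum_{j\le L}\sigma_jR^{-j},\qquad z=\sum_{j<l}\sigma_jR^{-j}+R^{-l},\qquad u=R^{p(l+1/2)}\in[1,\kappa].$$

Here $x$ is a function of $\sigma$, and $(z,u)$ is a function of $(l,\sigma_{<l})$.

- If $\sigma_l=1$, then $|x-z|\le2R^{-l-1}$, so $u|x-z|^p\le2^pR^{-p/2}$.
- If $\sigma_l=-1$, then $|x-z|\ge R^{-l}$, so $u|x-z|^p\ge R^{p/2}$.

Choose $R$, independently of $\kappa$, so that $S$ is within $\delta$ of the indicator that all $d$ hidden bits equal $1$. If $|F-S|\le\epsilon$, the function $G$ of lemma 2 is within $\epsilon+\delta$ of AND. Hence $2^dL^{-a/2}\gamma(F)\ge\delta$.

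**Upper bound.** First let $d=1$. By eqn. 2, for $1\le u\le\kappa$,

$$|f_u(\omega)|\le\frac{C_p\,u}{(u^{1/p}+|\omega|)^{1+p}}\le M(\omega):=C_p\min\{1,\ |\omega|^{-1},\ \kappa|\omega|^{-1-p}\}.$$

Here $\|M\|_1=O(\log\kappa)$. Draw $\omega$ with density $M/\|M\|_1$ and put $r_u=\|M\|_1f_u/M$. Then $\mathbb E\,r_u^2\le\|M\|_1\|f_1\|_1$, and eqn. 1 gives $\gamma(S)=O(\sqrt{\log\kappa})$.

In general $S=S_1\cdots S_d$, where the $S_i\in[0,1]$ are one-dimensional units. Let $P$ be a multilinear polynomial of degree $a$ that is within $\epsilon$ of $b_1\cdots b_d$ on $\{0,1\}^d$. By multilinearity the same bound holds on $[0,1]^d$. So $F=P(S_1,\dots,S_d)$ is within $\epsilon$ of $S$, and $\gamma(F)=O((\log\kappa)^{a/2})$. ∎

## C Proof of theorem 3

Put $t=\sum_i|x_i-z_i|^p$ and $s=\sum_iu_i|x_i-z_i|^p$. Then $S=e^{-s}$, and $s=tw$ for some $w\in[1,\kappa]$. The upper bound needs two lemmas. The first shows that each power of $s$ costs a factor $\sqrt d$.

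**Lemma 4.** *For $0<p\le2$, fixed $\lambda>0$ and a fixed integer $j\ge0$, we have $\gamma(s^je^{-\lambda t})=O(d^{j/2})$.*

*Proof.* Write $e^{-\lambda|y|^p}=\mathbb E\,e^{-Vy^2/2}=\mathbb E\,e^{\mathrm i\sqrt Vgy}$, where $g$ is a standard Gaussian independent of $V$. Applying $-y\,\partial_y$ for $y\neq0$ gives

$$\lambda p|y|^pe^{-\lambda|y|^p}=\mathbb E\big[Vy^2e^{-Vy^2/2}\big]=\mathbb E\big[(1-g^2)e^{\mathrm i\sqrt Vgy}\big].$$

This also holds at $y=0$. Take independent copies $(V_i,g_i)$ and put $\omega_i=\sqrt{V_i}g_i$. Then

$$e^{-\lambda t}=\mathbb E\,e^{\mathrm i\omega^\top(x-z)},\qquad se^{-\lambda t}=\frac1{\lambda p}\mathbb E\Big[\sum_iu_i(1-g_i^2)\,e^{\mathrm i\omega^\top(x-z)}\Big].$$

The variables $1-g_i^2$ are independent, with mean $0$ and variance $2$. By eqn. 1, $\gamma(e^{-\lambda t})\le1$ and $\gamma(se^{-\lambda t})\le\kappa\sqrt{2d}/(\lambda p)$. For $j\ge1$ use $s^je^{-\lambda t}=(se^{-\lambda t/j})^j$. ∎

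**Lemma 5.** *For each $k\ge0$ there are polynomials $q_0,\dots,q_k$ such that*

$$\Big|e^{-tw}-\sum_{j=0}^k(tw)^je^{-t}q_j(e^{-t})\Big|\le\epsilon_k\qquad(t\ge0,\ 1\le w\le\kappa).$$

*Proof.* Let $P_t(w)=\sum_{j\le k}c_j(t)w^j$ be the best approximation to $e^{-tw}$ on $[1,\kappa]$. Its error $E(t)=E_k(t)$ is positive for $t>0$, and tends to zero as $t\to0$ and as $t\to\infty$. In these two limits $P_t\to1$ and $P_t\to0$, respectively.

*Step 1: $c_j$ and $E$ are analytic on $(0,\infty)$.* Let $r(w)=e^{-tw}-P_t(w)$. Since $r^{(k+1)}$ never vanishes, $r'$ has at most $k$ zeros, counted with multiplicity. By Chebyshev's alternation theorem [22], optimality is equivalent to $r$ attaining $\pm\max|r|$ with alternating signs at $k+2$ points. These points must therefore be $w_0=1$, $w_{k+1}=\kappa$, and $k$ simple zeros $w_1<\dots<w_k$ of $r'$. Consider the equations

$$r(w_i)=\pm(-1)^iE\quad(0\le i\le k+1),\qquad r'(w_i)=0\quad(1\le i\le k)$$

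in the unknowns $(c_0,\dots,c_k,E)$ and $(w_1,\dots,w_k)$. Their Jacobian is block triangular, because $r'(w_i)=0$ at the interior points. The first diagonal block is invertible, since a non-zero polynomial of degree at most $k$ can neither vanish nor alternate in sign at $k+2$ points. The second is diagonal with entries $r''(w_i)\ne0$.

The implicit function theorem gives a local solution analytic in $t$. For this solution $r'$ has no zeros besides $w_1,\dots,w_k$, so $\max|r|=E$. By alternation it is the best approximation.

*Step 2: the available slack.* The function $\epsilon_k-E(t)$ is analytic and non-negative, and tends to $\epsilon_k>0$ at both ends. It therefore has finitely many zeros $t_1,\dots,t_n$, each of finite order. For some integer $N$ and some $c>0$,

$$\epsilon_k-E(t)\ge c\,B(e^{-t})\quad(t\ge0),\qquad B(y)=\prod_i(y-e^{-t_i})^{2N}.$$

*Step 3: approximating the coefficients.* Hermite interpolation at the points $e^{-t_i}$ gives a polynomial $\bar q_j$ with

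$$c_j(t)-t^je^{-t}\bar q_j(e^{-t})=B(e^{-t})g_j(t),$$

where $g_j$ is continuous on $[0,\infty)$. Moreover $g_j$ vanishes at infinity, and $g_j(0)=0$ if $j\ge1$.

Any such function is a uniform limit of functions $t^je^{-t}q(e^{-t})$ with $q$ a polynomial. Indeed, first approximate it by one that vanishes near infinity, and also near zero if $j\ge1$. Then divide by $t^je^{-t}$ and apply Weierstrass' theorem in the variable $e^{-t}\in[0,1]$.

Choose $\tilde q_j$ with $|g_j(t)-t^je^{-t}\tilde q_j(e^{-t})|\le c/((k+1)\kappa^k)$, and put $q_j=\bar q_j+B\tilde q_j$. The total error is at most $E(t)+cB(e^{-t})\le\epsilon_k$. ∎

*Proof of theorem 3.* **The exponent.** Let $\rho(\kappa)=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. We claim that for every $\alpha>0$,

$$\frac{\alpha(\kappa-1)}{2(1+\alpha)(\kappa+\alpha)}\ \rho\Big(\frac{\kappa+\alpha}{1+\alpha}\Big)^{-j}\ \le\ \epsilon_j\ \le\ 2\rho(\kappa)^{-j-1}.\tag{3}$$

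Substitute $w=\frac{\kappa+1}2-\frac{\kappa-1}2y$ and expand $e^{-tw}=\sum_na_nT_n(y)$ in Chebyshev polynomials. The expansion holds for all real $y$. Its coefficients are non-negative, because those of every power of $y$ are. At $w=0$ we have $T_n(y)\ge\rho(\kappa)^n/2$, so $\sum_na_n\rho(\kappa)^n\le2$. Truncating at degree $j$ proves the right inequality.

For the left one, average the best approximations against $\alpha e^{-\alpha t}dt$. This approximates, to error $\epsilon_j$, the function

$$\frac\alpha{\alpha+w}=\frac{2\alpha}{\kappa-1}\cdot\frac1{b-y},\qquad b=\frac{\kappa+1+2\alpha}{\kappa-1}.$$

By Chebyshev's formula [22], the best error of degree $j$ for $1/(b-y)$ on $[-1,1]$ is $(b-\sqrt{b^2-1})^j/(b^2-1)$. This proves eqn. 3.

In particular $k$ is finite. Taking $\alpha=1$ gives the uniform estimate for $k$, since the prefactor is then at least $1/12$ for $\kappa\ge2$. Letting $\epsilon\to0$ and then $\alpha\to0$ gives the asymptotic formula.

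**Upper bound.** By lemma 5, $F=\sum_{j\le k}s^je^{-t}q_j(e^{-t})$ is within $\epsilon_k\le\epsilon$ of $S$. The polynomials $q_j$ do not depend on $d$, so lemma 4 gives $\gamma(F)=O(d^{k/2})$.

**Lower bound.** If $k=0$, use $\Gamma_\epsilon\ge1-\epsilon$. Otherwise fix $\tau>0$ with $E_{k-1}(\tau)>\epsilon$.

For all large $m$, the best error of degree $k-1$ for $e^{-\tau w}$ on the grid $\{1+(\kappa-1)j/m\}_{j=0}^m$ also exceeds $\epsilon$. If not, Lagrange interpolation at $k$ well-separated grid points would bound the coefficients of the approximants. A subsequential limit would then have error at most $\epsilon$ on all of $[1,\kappa]$. Fix such an $m\ge\tau$, and call the grid error $\epsilon+\delta$.

Form $m$ blocks of $L=\lfloor d/m\rfloor$ coordinates. Set $z=0$, and set $x_i=0$, $u_i=1$ outside the blocks. Draw $(l,\sigma)$ independently for each block. Within the block, let $x$ equal $(\tau/m)^{1/p}$ at position $l$ and zero elsewhere, and let $u_i=\frac{\kappa+1}2+\frac{\kappa-1}2\sigma_i$. In terms of the hidden bits $\beta_1,\dots,\beta_m$ of lemma 3,

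$$S=e^{-\tau w},\qquad w=\frac{\kappa+1}2+\frac{\kappa-1}{2m}\sum_j\beta_j.$$

Suppose $|F-S|\le\epsilon$. By lemma 2, a polynomial in $\beta$ of degree less than $k$ approximates $e^{-\tau w}$ to error $\epsilon+2^mL^{-k/2}\gamma(F)$. Averaging it over permutations of the bits gives a polynomial in $w$ of degree less than $k$ [23], with no larger error on the grid. Hence $\gamma(F)\ge\delta\,2^{-m}L^{k/2}$. ∎

## D Proof of theorem 4

The lower bound is the content of the next lemma, which uses unit weights only.

**Lemma 6.** *For $p>2$ and $0<\epsilon<1/2$, we have $\log\Gamma_\epsilon(p,d,1)=\Omega(d^{1/2-1/p})$.*

*Proof.* Let $|F-S|\le\epsilon$, and write $F(x,z)$ for $F(x,(z,\mathbf 1))$. Put $\delta=(1-2\epsilon)/5$ and $m=\lceil(d/\delta)^{1/p}\rceil$.

Consider the walk on $\Lambda=\{1/m,2/m,\dots,1\}$ that moves to each existing neighbor with probability $1/4$, and otherwise stays put. Its matrix $P$ is symmetric, with eigenvalues $\cos^2(\pi j/2m)$ for $0\le j<m$. Those with $j\ge1$ lie in $[0,1-m^{-2}]$.

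Let $\Pi$ be the matrix with all entries $1/m$, and put $P_w=wP+(1-w)\Pi$. This matrix has the same orthonormal eigenvectors as $P$, with eigenvalues $1$ and $w\cos^2(\pi j/2m)$ for $j\ge1$. So $\|P_w\|\le1$ for complex $|w|\le1+m^{-2}$. Define the polynomial

$$G(w)=m^{-d}\sum_{x,z\in\Lambda^d}P_w^{\otimes d}(x,z)F(x,z).$$

Applying the operator norm bound to each coordinate of a factorization of $F$ gives

$$|G(w)|\le\gamma(F)\qquad(|w|\le1+m^{-2}).\tag{4}$$

For $w\in[0,1]$, $m^{-d}P_w^{\otimes d}$ is a probability distribution. So $G(w)$ is within $\epsilon$ of $(wA+(1-w)B)^d$, where $A$ and $B$ are the means of $e^{-|x-z|^p}$ under $P/m$ and $\Pi/m$. We have $e^{-\delta/d}\le A\le1$. Also $B\le1-c$ for large $m$, with $c=c(p)>0$, since $B$ converges to a double integral smaller than $1$. With $C=c^{-1}\log(1/\delta)$ and $d$ large, we obtain

$$G(1)\ge1-\delta-\epsilon,\qquad G(1-C/d)\le\delta+\epsilon,\qquad |G|\le1+\epsilon\ \text{ on }[0,1].$$

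Suppose a polynomial $Q$ of degree at most $n$ is within $\delta$ of $G$ on $[0,1]$. Then $|Q|\le2$ there, and $Q(1)-Q(1-C/d)\ge\delta$. Markov's inequality on $[0,1]$ states that $\max|Q'|\le2n^2\max|Q|$, so $\delta\le4n^2C/d$. Thus no such $Q$ exists for $n=\lfloor c'\sqrt d\rfloor$, where $c'>0$ is a small constant.

On the other hand, consider the ellipse with foci $\pm1$ and sum of semi-axes $\varrho>1$. By Bernstein's theorem [24, thm. 8.2], a function that is analytic and bounded by $M$ inside it is within $2M\varrho^{-n}/(\varrho-1)$, on $[-1,1]$, of a polynomial of degree at most $n$. For $\varrho=1+1/m$ the ellipse lies in the disc of eqn. 4, and $\varrho^m\ge2$. We conclude that

$$2m\,\gamma(F)\,2^{-n/m}\ge\delta.$$

Since $n/m=\Theta(d^{1/2-1/p})$ and $\log m=O(\log d)$, the lemma follows. ∎

For the upper bound we first replace $|y|^p$ by a bounded function. For $M\ge1$ let $\phi(r)=M(1-e^{-r/M})$ and $h(y)=\phi(|y|^p)$. With $y=x-z$, put

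$$s=\sum_iu_i|y_i|^p,\qquad\tilde s=\sum_iu_ih(y_i),\qquad H=\sum_ih(y_i).$$

Then $H\le\tilde s\le\kappa H$. Since $\phi$ is concave and $|y_i|^p\le s$, we also have $\phi(s)\le\tilde s\le s$. Treating $s\le M^{1/3}$ and $s>M^{1/3}$ separately gives

$$0\le e^{-\tilde s}-e^{-s}\le\max\{M^{-1/3},\,e^{-M^{1/3}/2}\}.$$

Fix $M$ so that this is at most $\epsilon/2$. Let $N=\lceil d^{1/2-1/p}\rceil$. The main step is a cutoff for $H$ of small factorization norm.

**Lemma 7.** *There is a constant $C_2=C_2(p,M)$ such that for every $d$ and every $0<\eta<1$, some function $\chi_\eta(x,z)$ with values in $[0,1]$ satisfies*

$$1-\chi_\eta\le C_2\eta(1+H),\qquad H\chi_\eta\le1/\eta,\qquad\gamma(\chi_\eta)\le11^N.$$

*Proof.* We have $h(y)=\int(1-\cos\omega y)\nu(\omega)\,d\omega$ with $\nu=Mf_{1/M}$. Since $p>2$, eqn. 2 gives $\int(1+\omega^2)|\nu|<\infty$. Define

$$g(y)=\int(1-\cos\omega y)|\nu(\omega)|\,d\omega.$$

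Then $h\le g=O(\min\{1,y^2\})$, and hence $g\le C_1h^{2/p}$ for a constant $C_1$. By Hölder's inequality, $G=\sum_ig(y_i)$ satisfies

$$H\le G\le C_1d^{1-2/p}H^{2/p}\le C_1N^2(1+H).\tag{5}$$

Put $D=N^2/\eta$, and define

$$v=e^{-G/D},\qquad\zeta=e^{-G/D}-e^{-(G+H)/D}=v(1-e^{-H/D})\in[0,1].$$

The functions $|\nu|$ and $|\nu|+\nu$ are even, integrable and non-negative. So $e^{-G/D}$ and $e^{-(G+H)/D}$ are characteristic functions of compound Poisson distributions. By eqn. 1, $\gamma(v)\le1$ and $\gamma(\zeta)\le2$.

We take $\chi_\eta=v^2J(\zeta)$, where $J$ is the Fejér polynomial

$$J(\zeta)=\frac1{N^2}\sum_{j,l=1}^NT_{|j-l|}(1-2\zeta)=\frac{\sin^2N\vartheta}{N^2\sin^2\vartheta},\qquad\zeta=\sin^2\vartheta.$$

The second expression gives $0\le J\le1$ and $\zeta J\le N^{-2}$. The first gives $1-J\le N^2\zeta$, because $1-T_n(1-2\zeta)\le2n^2\zeta$ and the mean of $(j-l)^2$ is $(N^2-1)/6$.

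We check the three properties in turn. By eqn. 5 and $\zeta\le H/D$,

$$1-\chi_\eta\le2G/D+N^2\zeta\le(2C_1+1)\eta(1+H).$$

Since $e^{H/D}\le1/v$, we have $H\le De^{H/D}(1-e^{-H/D})\le D\zeta/v^2$. Therefore $H\chi_\eta\le D\zeta J\le1/\eta$.

Finally $\gamma(1-2\zeta)\le5$. The recurrence $T_{n+1}(r)=2rT_n(r)-T_{n-1}(r)$ then gives $\gamma(T_n(1-2\zeta))\le11^n$, so $\gamma(\chi_\eta)\le11^N$. ∎

*Proof of theorem 4.* The lower bound follows from lemma 6, since $\Gamma_\epsilon$ is non-decreasing in $\kappa$.

For the upper bound, let $Q$ be a polynomial within $\eta$ of $e^{-r}$ on $[0,\kappa\eta^{-5}]$. By lemma 7, $\tilde s\chi_{\eta^5}$ lies in this interval. The function $F=\chi_\eta\,Q(\tilde s\chi_{\eta^5})$ therefore satisfies

$$|F-e^{-\tilde s}|\le\eta+\chi_\eta\big|e^{-\tilde s\chi_{\eta^5}}-e^{-\tilde s}\big|+(1-\chi_\eta)e^{-\tilde s}.$$

The last term is at most $C_2\eta(1+H)e^{-H}\le C_2\eta$. If $H\ge\eta^{-2}$, the middle term is at most $\chi_\eta\le\eta$. Otherwise it is at most

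$$\tilde s(1-\chi_{\eta^5})\le\kappa C_2\eta^5H(1+H)\le2\kappa C_2\eta.$$

We can thus choose $\eta$ and $Q$, independently of $d$, so that $|F-e^{-\tilde s}|\le\epsilon/2$. Then $|F-S|\le\epsilon$.

Applying eqn. 1 with $\omega$ drawn proportionally to $|f_{1/M}|$ gives $\gamma(h(y_i))\le M(1+\|f_1\|_1)$. Hence $\gamma(\tilde s)=O(d)$, and

$$\gamma(F)=O\big(11^N(d\cdot11^N)^{\deg Q}\big)=\exp O\big(d^{1/2-1/p}\big).\qquad∎$$
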